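# The Tradeoff Between Regret and Computation in Deadline-Constrained Coding over Heterogeneous Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter delivers packets before a deadline by spreading an erasure code, with all-or-nothing decoding, over independent links of unknown reliability. For identical unit-rate links, a simple index policy is known to have bounded or logarithmic regret. We let links differ in rate, cost and reliability and offer several transmission modes, and we ask what regret is possible with limited computation. Regret over $N$ frames is normalized by the largest value of a frame, and is taken in the worst case over instances of size at most $N$ with a fixed deadline and a fixed number of reliability classes. Unlimited computation gives regret $O(\sqrt N\log N)$. We give a polynomial-time policy with regret $O(N(\log\log N)^3/\log N)$. Under the randomized Exponential Time Hypothesis, we prove that no polynomial-time policy improves on this by more than a power of $\log\log N$, already with a one-slot deadline, three classes and two modes per link. In the same setting, regret $N^{1-\gamma}$ with $0<\gamma<1/2$ takes time $2^{N^{\gamma\pm o(1)}}$.

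## I. Introduction

Real-time traffic over intermittent wireless links is often protected by coding across several links at once. These links are rarely alike. A device may reach several base stations in different bands, each with its own rate, power cost and blockage probability, and it may choose a transmission mode on each. The reliabilities must be learned from acknowledgments, and the allocation must be computed while the system runs.

Cayci and Eryilmaz [1] studied this problem for identical unit-rate channels. Their policy, UCB-Deadline, solves a dynamic program at an optimistic estimate of the channel mean. Its regret is bounded when transmission is worthwhile and logarithmic otherwise. They proposed several channel classes as the next problem.

In this paper, we show that once links also differ in rate, the main obstacle to low regret is computation, and we measure that obstacle. The table gives the regret of polynomial-time policies for a fixed deadline, a fixed number of classes and instances of size at most $N$.

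| Links | Upper bound | Lower bound |
|---|---|---|
| One mode, unit rate, common cost | $O(\sqrt N\log N)$ | not studied |
| One mode, arbitrary rates and costs | $O\big(N(\log\log N)^3/\log N\big)$ | $N/(\log N)^{O(1)}$ |
| Two or more modes | $O\big(N(\log\log N)^3/\log N\big)$ | $N/\big(\log N\,(\log\log N)^{O(1)}\big)$ |

The lower bounds assume the randomized Exponential Time Hypothesis. They hold for infinitely many $N$, with a one-slot deadline and at most four classes. They persist when the reliabilities are known. The last row follows from our main technical result: finding an allocation within $\varepsilon$ of optimal takes time exponential in $1/\varepsilon$, up to logarithmic factors in the exponent.

Learning with shared parameters is studied in [2], [3], and rate selection from acknowledgments in [4]. Recent work treats a single unknown erasure channel [5] and deadline scheduling with unknown packet weights [6]. For nonlinear rewards, the optimistic policies of [7]–[9] call an optimization oracle, and an approximate oracle weakens their benchmark. Our statistical analysis follows the same approach, but our benchmark is the true optimum.

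The one-slot allocation problem is a relative of the stochastic knapsack problem [10]. The general approximation schemes of [11]–[13] take time $K^{f(1/\varepsilon)}$ on $K$ items, with $f$ unbounded. When $K$ is a power of $N$, polynomial time then allows only constant $\varepsilon$, and hence a linear regret bound. Faster schemes are known for storage allocation [14] and for restricted size distributions [15]. We take from Li and Deshpande [12] the idea of summarizing a selection by values of its characteristic function, and combine it with merging along a balanced tree, in the spirit of [16]. Our lower bound follows Marx [17] in using short probabilistically checkable proofs to rule out fast approximation schemes. It uses a routing network, as in [18], to encode a sparse graph in sums of link rates.

## II. Multi-Link Coding and Learning Problem

Time is divided into frames of $T$ slots. We write $\log$ for the binary logarithm.

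**Link Process:** There are $K$ links, each with finitely many modes. A mode has a positive integer rate, a nonnegative rational cost and a class $c\in\{1,\dots,C\}$. A link may also be idle, with zero rate and cost. A link used in a mode of class $c$ succeeds with probability $\mu_c^*$, independently across links and slots. The controller observes the outcome on every active link.

**Arrival Process:** At the start of frame $n$, $A(n)\le A_{\max}$ packets arrive, independently of the links. Packets that remain at the end of the frame expire.

### A. Rate Allocation Problem

A *selection* $\sigma$ puts each link in one mode or leaves it idle. Let $d(\sigma)$ be its total cost and $S_\sigma$ the total rate of its successful links.

With $X$ packets waiting, the controller chooses an *action* $(\sigma,x)$ with $0\le x\le X$ and encodes $x$ packets across the active links. All $x$ packets are delivered if $S_\sigma\ge x$, and none otherwise. We write
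$$P_{\sigma,x}(\mu)=\mathbb P_\mu(S_\sigma\ge x).$$

The revenue of a frame is the number of delivered packets, minus the costs, minus a penalty $\lambda\ge0$ per expired packet. Adding $\lambda A(n)$ does not affect regret. We therefore credit $1+\lambda$ per delivered packet and drop the penalty. The largest value of a frame is then $b=(1+\lambda)A_{\max}$.

The model of [1] has one class, one mode per link, unit rates and a common cost.

### B. Learning Problem

An *instance* $I$ lists the modes, $\lambda$, $T$ and $A_{\max}$. Its size $|I|$ is its length in bits plus $T+A_{\max}$. A policy knows $I$ and $N$, chooses actions from past observations, and may randomize. It is *polynomial-time* if its total running time is at most $(N|I|)^{O(1)}$.

### C. Regret of a Policy

Let $U_T(X;\mu)$ be the optimal expected revenue of a frame that starts with $X$ packets. The normalized regret is
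$$R_N=\frac1b\,\mathbb E\sum_{n=1}^N\Big(U_T(A(n);\mu^*)-\text{revenue in frame }n\Big).$$
A policy that always stays idle has $R_N\le N$.

## III. Complexity of Rate Allocation

In this section, $\mu$ is known and rational, and is part of the input.

### A. The Dynamic Program

With $U_0=0$, the optimal value with $s$ slots left satisfies
$$U_s(X)=\max_{\sigma,\;x\le X}\Big\{-d(\sigma)+P_{\sigma,x}\big[(1+\lambda)x+U_{s-1}(X-x)\big]+(1-P_{\sigma,x})U_{s-1}(X)\Big\}.\tag{1}$$
The *gain* of an action is
$$G=(1+\lambda)x+U_{s-1}(X-x)-U_{s-1}(X).$$

**Proposition 1.** *Restrict (1) to any set of actions containing the idle action. Then $0\le U_s(X)\le(1+\lambda)X$, $U_s$ is nondecreasing in $X$, every gain satisfies $|G|\le b$, and some maximizer has $G\ge0$. For a fixed set of actions, $U_s$ is nondecreasing in $\mu$.*

*Proof.* The first two claims follow from (1) by induction. A gain is a difference of two numbers in $[0,b]$. An action with negative gain is no better than idling.

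For the last claim, take a maximizer with $G\ge0$ and increase $\mu$. The increase in $P_{\sigma,x}$ cannot lower its value. By induction, the change in the continuation values cannot lower it either. ∎

### B. An Approximation Scheme

The maximum in (1) ranges over exponentially many selections. The next lemma replaces them by a short list.

**Lemma 1.** *Let $0<\varepsilon\le1/2$, $0<\eta\le1/10$ and $1\le x\le A_{\max}$. One can compute a list of selections such that every selection $\sigma$ has a listed $\sigma'$ with*
$$d(\sigma')\le d(\sigma),\qquad \mathbb P\big(S_{\sigma'}\ge(1-\varepsilon)x\big)\ge\mathbb P(S_\sigma\ge x)-5\eta.$$
*The running time is $2^{O(\varepsilon^{-1}\log^3(1/(\varepsilon\eta)))}$ times a polynomial in the input size.*

The proof is in Appendix A.

Set $\eta=\varepsilon/(5T)$. The *shortlist* consists of the idle action and all actions $(\sigma',\lceil(1-\varepsilon)x\rceil)$, where $1\le x\le A_{\max}$ and $\sigma'$ is on the list for $x$. Let $\widehat U_s$ solve (1) restricted to the shortlist.

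**Proposition 2.** *For all $X\le A_{\max}$,*
$$\widehat U_T(X)\ge U_T(X)-2\varepsilon b.$$
*The restricted program can be solved in time $2^{O(\varepsilon^{-1}\log^3(T/\varepsilon))}$ times a polynomial in the input size.*

*Proof.* Each $P_{\sigma,x}$ can be computed exactly by a convolution truncated at $x$. The running time therefore follows from Lemma 1.

We prove by induction that
$$\widehat U_s(X)\ge U_s(X)-\varepsilon(1+\lambda)X-5\eta sb.$$
Take a maximizer $(\sigma,x)$ in (1) with gain $G\ge0$. If $x=0$, the idle action gives the induction step.

Otherwise, let $\sigma'$ be given by Lemma 1. Put $x'=\lceil(1-\varepsilon)x\rceil\le x$ and $P'=P_{\sigma',x'}$. Using $\widehat U_{s-1}(X-x')\ge\widehat U_{s-1}(X-x)$ and the induction hypothesis,
$$\widehat U_s(X)\ge-d(\sigma)+U_{s-1}(X)+P'G-\varepsilon(1+\lambda)X-5\eta(s-1)b.$$
Since $P'\ge P_{\sigma,x}-5\eta$ and $0\le G\le b$, the induction step follows. Now take $s=T$. ∎

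### C. Hard Instances

We use two published results. Let $\alpha(\mathcal G)$ be the independence number of a graph $\mathcal G$, and let $|\mathcal G|$ be its number of vertices.

**Fact 1** (the quasilinear PCP theorem [19], with the linear reductions of [20]). *There are constants $\Delta\ge2$ and $\rho>0$ with the following property. A 3-CNF formula with $M$ clauses can be mapped in polynomial time to a number $\alpha_0$ and a graph $\mathcal G$, with all degrees in $[1,\Delta]$ and $M\le|\mathcal G|\le M(\log M)^{O(1)}$. If the formula is satisfiable, then $\alpha(\mathcal G)\ge\alpha_0$. Otherwise, $\alpha(\mathcal G)\le\alpha_0-\rho|\mathcal G|$.*

**Fact 2** (Beneš routing [21]). *Every permutation of $\{0,\dots,2^h-1\}$ is a composition of $2h-1$ permutations, each of which can alter only one fixed binary digit. They can be found in time polynomial in $2^h$.*

Links interact only through the sum of their rates, so the graph must be encoded in sums of integers. A sharp bound requires integers of nearly linear size and very few distinct sums. The next lemma provides both.

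**Lemma 2.** *Let $\mathcal G$ have degrees in $[1,\Delta]$ and at most $m=2^h\ge4$ vertices, and put $\tau=12\Delta h$. In polynomial time one can construct:*

- *$F\le m\tau$ binary variables $y_f$, each called left or right;*
- *left–right pairs, each called a copy pair or a conflict pair, with each variable in at most $\Delta$ pairs;*
- *integers $c_f\in[0,\Delta]$ and integer labels $\ell_f\ge0$.*

*They have the following properties.*

1. *$\max_yH(y)=\alpha(\mathcal G)$, where*
$$H(y)=2\sum_{\text{copy }fg}y_fy_g+\sum_{\text{conflict }fg}(y_f\vee y_g)-\sum_fc_fy_f.$$
2. *Labels on the same side are distinct, and $\ell_f+\ell_g<2m\tau^2$ for every left $f$ and right $g$.*
3. *There are disjoint nonempty sets $\Sigma_1,\Sigma_2$ with $|\Sigma_1|\le\tau$ and $|\Sigma_2|\le3\tau$. A left $f$ and a right $g$ form a conflict pair exactly when $\ell_f+\ell_g\in\Sigma_1$, and a copy pair exactly when $\ell_f+\ell_g\in\Sigma_2$.*

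The proof is in Appendix B.

**Proposition 3.** *There is a constant $\kappa_1$ with the following property. For large $M$, a 3-CNF formula with $M$ clauses can be mapped in polynomial time to a number $V$, a vector $\mu$ and an instance of size at most $M^2(\log M)^{\kappa_1}$. The instance has $T=1$, $\lambda=0$, constant arrivals $a=A_{\max}$, three classes and at most two modes per link. Its optimal revenue is at most $V$ if the formula is unsatisfiable, and at least $V+\varepsilon_Ma$ otherwise, where*
$$\varepsilon_M=\frac1{M(\log M)^{\kappa_1}}.$$

*Proof.* Apply Fact 1, and then Lemma 2 with $m<2|\mathcal G|$. Put
$$W=8m\tau^2,\qquad a=113W,\qquad p=1/a,\qquad B=|\Sigma_1|+2|\Sigma_2|\le7\tau,$$
$$\pi_0=p^2(1-p)^{F-2}\,\frac1B\Big(1-\frac1B\Big)^{B-1},\qquad \theta=\frac{a\pi_0}{7}.$$
Create the following links. Each variable link has two modes, indexed by $y_f\in\{0,1\}$.

| Link | Rate | Success probability | Cost |
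|---|---|---|---|
| Left variable $f$ | $32W+4\ell_f+y_f$ | $p$ | $\theta c_fy_f$ |
| Right variable $f$ | $36W+4\ell_f+y_f$ | $p$ | $\theta c_fy_f$ |
| Gate ($k$ links for each $s\in\Sigma_k$, $k=1,2$) | $45W-4s-k$ | $1/B$ | $0$ |
| Backbone | $a$ | $6/7$ | $0$ |

Every link has a free mode, so we may assume that all links are active. Let $Q$ be the total rate of the successful links other than the backbone.

*Step 1: it is optimal to send all $a$ packets.* For a fixed selection, the expected throughput at $x\ge1$ is $\frac x7\big(6+\mathbb P(Q\ge x)\big)$. This is maximized at $x=a$ if
$$a\,\mathbb P(x\le Q<a)\le6(a-x)\quad\text{for all }x<a.\tag{2}$$

The inequality is trivial for $x\le5a/6$. Let $x>5a/6$, so that $x>90W$. Gates alone give a total of at most $90W$ or at least $132W$. Hence $x\le Q<a$ requires a successful variable link.

The selected rates $r_f$ of the variable links are distinct. For every integer $z\in[x,a)$, it follows that
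$$\mathbb P(Q=z)\le\sum_f\mathbb P(f\text{ succeeds},\,Q=z)\le\frac p{1-p}\sum_f\mathbb P(Q=z-r_f)\le\frac2a.$$
Summing over $z$ proves (2).

*Step 2: the revenue is an affine function of $H$.* Left, right and gate rates lie in $[32W,33W]$, $[36W,37W]$ and $[44W,45W]$, respectively. At most two successes therefore give $Q<a$, and at least four give $Q>a$. Three successes give $Q\le111W$ or $Q\ge116W$, unless there is one of each kind.

In the remaining case, let the successful links be $f$, $g$ and a gate for $s\in\Sigma_k$. Then
$$Q-a=4(\ell_f+\ell_g-s)+y_f+y_g-k.$$
The event $Q\ge a$ depends on $y$ only when $\ell_f+\ell_g=s$, and it then means $y_f+y_g\ge k$. Each such outcome has probability $\pi_0$. By Lemma 2(3),
$$\mathbb P(Q\ge a)=\text{const}+\pi_0\Big(2\sum_{\text{copy}}y_fy_g+\sum_{\text{conflict}}(y_f\vee y_g)\Big).\tag{3}$$
After subtracting costs, the expected revenue is $V_0+\theta H(y)$, where $V_0$ is the revenue at $y=0$. The optimum is thus $V_0+\theta\alpha(\mathcal G)$.

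*Step 3: the gap.* Take $V=V_0+\theta(\alpha_0-\rho|\mathcal G|/2)$. Since $F\le a/2$, we have $(1-p)^{F-2}\ge1/2$, and so $\theta=\Omega(1/(\tau a))$. The normalized margin on either side of $V$ is at least
$$\frac{\theta\rho|\mathcal G|}{2a}=\Omega\Big(\frac m{\tau a^2}\Big)=\Omega\Big(\frac1{m\log^5m}\Big).$$
There are $O(m\tau)$ links, and each cost has $O(m\tau\log a)$ bits. Since $m\le M(\log M)^{O(1)}$, a large enough $\kappa_1$ gives both the gap and the size bound. ∎

### D. Case Study: Free Links and Single-Mode Links

The construction uses both costs and a choice of modes. Either feature can be removed.

**Proposition 4.** *Proposition 3 remains true, with instance size $M^{O(1)}$, in each of the following cases.*

1. *All costs are zero, and the number of classes is unrestricted.*
2. *Every link has one mode, there are four classes, and $\varepsilon_M=M^{-42}$.*

The proof is in Appendix C. The first case is pure rate adaptation, in which a higher rate is paid for only by a lower success probability.

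## IV. Learning Algorithm: UCB-Shortlist

### A. UCB-Shortlist

Define the Hellinger distance $\m{h}$ by
$$\mathsf h^2(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2,$$
and put $\Lambda=\lceil2\log(2CKTN)\rceil$.

**Definition 1** (UCB-Shortlist($\varepsilon$)). At the start of a frame, let $Z_c$ be the number of observations of class $c$, and let $\hat\mu_c$ be their mean.

1. If $Z_c=0$, set $\bar\mu_c=1$. Otherwise, take the largest $u\in[0,1]$ with $\mathsf h^2(\hat\mu_c,u)\le\Lambda/Z_c$, and round it up to a multiple of $1/Z_c$ to obtain $\bar\mu_c$.
2. Build the shortlist at $\bar\mu$ and solve the restricted program.
3. Follow its maximizing actions throughout the frame.

For $\varepsilon=0$, the policy solves (1) exactly.

### B. Regret Analysis of UCB-Shortlist

**Theorem 1** (Regret upper bound). *For $0\le\varepsilon\le1/2$, every instance and every $\mu^*$,*
$$R_N\le2\varepsilon N+3\Lambda\sqrt{TCN}+\Lambda TC.$$
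*For $\varepsilon>0$, the time per frame is $2^{O(\varepsilon^{-1}\log^3(T/\varepsilon))}\,\mathrm{poly}(|I|,\log N)$.*

*Proof.* The running time follows from Proposition 2.

Call a frame *good* if, at its start, $\mathsf h^2(\hat\mu_c,\mu_c^*)\le\Lambda/Z_c$ for every observed class. Squared Hellinger distance is at most relative entropy. Chernoff's bound and a union bound over classes and sample sizes therefore show that a frame is bad with probability at most
$$2CKTNe^{-\Lambda}\le\frac1{2TN}.$$
In a good frame, $\bar\mu\ge\mu^*$. The triangle inequality and $\mathsf h^2(u,v)\le2|u-v|$ also give
$$\mathsf h^2(\bar\mu_c,\mu_c^*)\le9\Lambda/Z_c.\tag{4}$$

For the actions $(\sigma_t,x_t)$ taken in a frame, put
$$E=\sum_{t=1}^T\big|P_{\sigma_t,x_t}(\bar\mu)-P_{\sigma_t,x_t}(\mu^*)\big|\le T.$$
Telescope the restricted recursion along the true trajectory. Since every gain has absolute value at most $b$, the expected revenue is at least $\widehat U_T-b\,\mathbb E[E]$, conditionally on the start of the frame.

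In a good frame, Propositions 1 and 2 give $\widehat U_T\ge U_T(\cdot\,;\mu^*)-2\varepsilon b$. Its normalized regret is therefore at most $2\varepsilon+\mathbb E[E]$. In a bad frame, $\widehat U_T\ge0$ gives the bound $1+T$. Bad frames thus contribute at most $1$ in total.

Let $z_c$ be the number of uses of class $c$ during the frame. A frame with $z_c>Z_c$ either first observes class $c$ or more than doubles its count. There are at most $C\Lambda/2$ such frames, and they contribute at most $TC\Lambda/2$ to the sum of $E$.

Consider any other good frame. Total variation is at most Hellinger distance, and squared Hellinger distance is subadditive over products. By (4) and the Cauchy–Schwarz inequality,
$$E\le3\sqrt{T\Lambda\sum_{c:\,z_c>0}z_c/Z_c}.$$
Here $z_c/Z_c\le\log(1+z_c/Z_c)$, so these ratios sum to at most $C\Lambda$ over all such frames. A second application of Cauchy–Schwarz bounds their contribution by $3\Lambda\sqrt{TCN}$. Adding the contributions and using $\Lambda\ge2$ completes the proof. ∎

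**Corollary 1.** *Fix $T$ and $C$, and consider instances of size at most $N$.*

1. *Exact planning gives $R_N=O(\sqrt N\log N)$. It takes polynomial time if every link has one mode, with unit rate and a common cost.*
2. *For arbitrary modes, a polynomial-time policy achieves $R_N=O(N(\log\log N)^3/\log N)$.*
3. *For $0<\gamma<1/2$ and large $N$, regret at most $N^{1-\gamma}$ is achievable in time $2^{O(N^\gamma\log^3N)}$.*

*Proof.* Take $\varepsilon=0$, $\varepsilon=\min\{1/2,(\log\log N)^3/\log N\}$ and $\varepsilon=N^{-\gamma}/4$, respectively. With unit rates and a common cost, the best selection of $j$ links consists of the $j$ links with the largest indices. Only $K+1$ selections then need to be considered in (1). ∎

The *randomized Exponential Time Hypothesis* states that, for some $c_0>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{c_0M})$. By sparsification [22], this is equivalent to the usual form that counts variables.

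**Theorem 2** (Near-optimality of UCB-Shortlist). *Assume the randomized Exponential Time Hypothesis. Consider instances with $T=1$, three classes and at most two modes per link. There is a constant $\kappa$ for which the following hold.*

1. *For every polynomial-time policy, there are infinitely many $N$ such that*
$$R_N\ge\frac{N}{\log N\,(\log\log N)^{\kappa}}$$
*for some instance of size at most $(\log N)^3$ and some $\mu^*$.*
2. *Let $0<\gamma<1/2$. Suppose a policy has $R_N\le N^{1-\gamma}$ for all large $N$, all instances of size at most $N$ and all $\mu^*$. Then its worst-case running time on these instances exceeds $2^{N^\gamma/(\log N)^\kappa}$ for infinitely many $N$.*

*With instance size $(\log N)^{O(1)}$, part 1 also holds for zero costs and unrestricted classes. For single-mode links and four classes, it holds with the bound $N/(\log N)^{43}$. All these statements remain true if the policy is given $\mu^*$.*

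*Proof.* Given a formula with $M$ clauses, construct the instance of Proposition 3 and simulate the policy for $N$ frames with $\mu^*=\mu$. Compute the exact expected revenue of each action it takes. Declare the formula satisfiable if any of these revenues exceeds $V$. The additional work is $N\,\mathrm{poly}(M,\log N)$, including a simulation of the links with total variation error at most $1/100$.

An unsatisfiable formula is never accepted. For a satisfiable formula, every action has a nonnegative normalized gap from the optimum, and rejection requires these gaps to sum to at least $\varepsilon_MN$. Their expected sum is $R_N$. If
$$R_N\le\varepsilon_MN/4,\tag{5}$$
then Markov's inequality bounds the rejection probability by $1/4+1/100$.

Set $\kappa=\kappa_1+1$. For part 1, let the policy run in time $(N|I|)^c$, and choose $N=2^{\lceil\delta M\rceil}$ with $\delta=c_0/(2c+2)$. For large $M$, the instance has size at most $(\log N)^3$, and the simulation takes time $O(2^{c_0M})$. If the claimed bound failed for all large $N$, then (5) would hold for all large $M$. This contradicts the hypothesis. The two variants follow in the same way from Proposition 4.

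For part 2, choose $N=\lceil(4/\varepsilon_M)^{1/\gamma}\rceil$. Since $\gamma<1/2$, the instance has size at most $N$ for large $M$, and (5) holds. Moreover,
$$N^\gamma/(\log N)^\kappa=O(M/\log M).$$
A policy within the stated time bound would therefore decide satisfiability in time $2^{o(M)}$.

In each case the simulator knows $\mu^*$ and can supply it to the policy. ∎

## V. Conclusion

For a fixed deadline and a fixed number of classes, heterogeneous links can be learned with regret $O(\sqrt N\log N)$ if computation is free. Under the randomized Exponential Time Hypothesis, the best polynomial-time guarantee is $N/\log N$ up to powers of $\log\log N$, already for one slot, three classes and two modes per link.

The lower bounds concern the all-or-nothing decoding model of [1] with a one-slot deadline. We do not prove them for longer deadlines or for codes that permit partial recovery. For single-mode links, the exact power of $\log N$ is not determined. We also leave open whether unit-rate links with unequal costs admit regret $N^{1-\Omega(1)}$ in polynomial time.

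## Appendix

### A. Proof of Lemma 1

Replace each rate $r$ by $\min\{r/x,1\}$. Let $Y_\sigma$ be the resulting successful total, and put $w(\sigma)=\mathbb EY_\sigma$. Then $Y_\sigma\ge1$ is equivalent to $S_\sigma\ge x$, and $Y_\sigma\ge1-\varepsilon$ implies $S_\sigma\ge(1-\varepsilon)x$.

*Step 1: bounding the mean.* Put $L=\lceil8\ln(1/\eta)\rceil$. If $w(\sigma)>L+1$, idle links one at a time until the mean lies in $[L,L+1]$. This does not raise the cost, and Chernoff's bound gives $\mathbb P(Y<1)\le e^{-L/8}\le\eta$.

At a loss of $\eta$ in success probability, we may therefore assume $w(\sigma)\le L+1$. In that case,
$$\mathbb P(Y_\sigma>3L)\le e^{(e-1)(L+1)-3L}\le\eta.\tag{6}$$

*Step 2: few frequencies suffice.* Put
$$u=\lceil\log(1/\eta)\rceil,\qquad \Pi=3L+2,\qquad J=\lceil u\Pi/\varepsilon\rceil.$$
Convolve the indicator of $[1-\varepsilon/2,\,3L+\varepsilon/2]$ with $u$ copies of the uniform density on $[-\varepsilon/(2u),\varepsilon/(2u)]$. Extend the result with period $\Pi$, and call it $\varphi$. For $z\ge0$,
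$$\mathbb I\{1\le z\le3L\}\le\varphi(z)\le\mathbb I\{z\ge1-\varepsilon\}.\tag{7}$$
For $j\ne0$, its Fourier coefficients satisfy
$$|\hat\varphi_j|\le\frac1{\pi|j|}\min\Big\{1,\frac{u\Pi}{\pi\varepsilon|j|}\Big\}^{u}.$$
Hence $\sum_{|j|>J}|\hat\varphi_j|\le2^{-u}\le\eta$.

Write $\Phi_\sigma(j)=\mathbb E\,e^{2\pi ijY_\sigma/\Pi}$, and suppose that
$$|\Phi_{\sigma'}(j)-\Phi_\sigma(j)|\le\eta/J\qquad(1\le j\le J).\tag{8}$$
The Fourier expansion then gives $|\mathbb E\varphi(Y_{\sigma'})-\mathbb E\varphi(Y_\sigma)|\le3\eta$. By (6) and (7),
$$\mathbb P(Y_{\sigma'}\ge1-\varepsilon)\ge\mathbb P(Y_\sigma\ge1)-4\eta.$$
It remains to list, for each $\sigma$ with $w(\sigma)\le L+1$, a selection that satisfies (8) and costs no more.

*Step 3: merging with relative error.* Place the links at the leaves of a binary tree of height at most $D=\max\{1,\lceil\log K\rceil\}$. Put
$$\delta=\frac{\eta}{2DJ(L+1)}.$$
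The *signature* of a selection on a subtree consists of $w$ and the real and imaginary parts of $1-\Phi(j)$ for $1\le j\le J$. Each coordinate has absolute value at most $2\pi Jw/\Pi$.

Selections with $w=0$ form one cell. If $2^k\le w<2^{k+1}$, compute the signature to accuracy $\delta2^k/8$ and round it down to a grid of spacing $\delta2^k/4$. The result, together with $k$, defines the cell. Two selections in one cell differ by at most $\delta w$ in their means and in every $\Phi(j)$, where $w$ is the mean of either selection.

At a leaf, keep all modes and the idle option. At an internal node, combine all selections kept by its two children, and keep a cheapest combination in each cell.

We claim that at height $i$, every selection $\sigma$ on the subtree has a kept selection of no greater cost, whose mean and values $\Phi(j)$ differ from those of $\sigma$ by at most
$$\big((1+\delta)^i-1\big)w(\sigma).$$
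This is clear at the leaves. For the induction step, combine the representatives of the two halves. Means add, while characteristic functions multiply and have modulus at most one. The combination therefore has error at most $((1+\delta)^{i-1}-1)w(\sigma)$ and mean at most $(1+\delta)^{i-1}w(\sigma)$. Passing to the representative of its cell adds at most $\delta(1+\delta)^{i-1}w(\sigma)$. This proves the claim.

At the root, the error is at most $2\delta D(L+1)=\eta/J$, which is (8).

*Step 4: running time.* The number of possible scales $k$ is polynomial in the input size. At each scale there are $(D/(\varepsilon\eta))^{O(J)}$ cells.

If $D\le J^2$, then $D^{O(J)}=J^{O(J)}$. Otherwise, $D^{O(J)}=2^{O(\sqrt D\log D)}=O(K)$. Since $J=O(\varepsilon^{-1}\log^2(1/\eta))$, the stated bound follows. ∎

### B. Proof of Lemma 2

Number the vertices within $\{0,\dots,m-1\}$. Greedily color the edges with at most $2\Delta$ colors so that each color is a matching, and orient each edge arbitrarily. For each color, apply Fact 2 to the permutation that exchanges its matched vertices.

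An edge $(u,v)$ of color $c$ then has a route
$$u=z_0,\ z_1,\ \dots,\ z_{2h-1}=v.$$
For fixed $c$ and $t$, the positions $z_t$ of different edges are distinct, and $z_t-z_{t-1}$ takes at most three values.

Create a *vertex variable* of type $0$ and position $v$ for each vertex $v$. For each edge, create *relays* $f_1,\dots,f_{2h-1}$. Relay $f_t$ has position $z_t$ and type $(c,t,z_t-z_{t-1})$. Let $f_0$ be the vertex variable of $u$.

The copy pairs are $\{f_{t-1},f_t\}$. The conflict pair joins $f_{2h-1}$ to the vertex variable of $v$. Vertex variables and even relays are left, and odd relays are right. There are at most $\tau$ types, and a variable is determined by its type and position. Thus $F\le m\tau$.

*Property 1.* Let $c_f$ be the number of pairs containing $f$, minus one if $f$ is a vertex variable. Then
$$H(y)=\sum_{\text{vertices }v}y_v-\sum_{\text{copy}}(y_f-y_g)^2-\sum_{\text{conflict}}y_fy_g.$$
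The penalty along the route of $(u,v)$ is at least $y_uy_v$, with equality when all its relays equal $y_u$. Hence
$$\max_yH(y)=\max_y\Big(\sum_vy_v-\sum_{\text{edges }uv}y_uy_v\Big)=\alpha(\mathcal G).$$
The last equality holds because removing one endpoint of a selected edge never lowers the objective.

*Property 2.* Number the types $0,\dots,\tau-1$. Give a left variable of type $i$ and position $z$ the label $2m\tau i+z$. Give a right variable of type $j$ and position $z'$ the label $2mj+m-z'$. Labels on each side are distinct, and a left–right sum is
$$2m(\tau i+j)+(m+z-z'),\qquad 0<m+z-z'<2m.$$
This sum is less than $2m\tau^2$. It determines, and is determined by, the two types and the displacement $z-z'$.

*Property 3.* Let $\Sigma_1$ and $\Sigma_2$ be the sets of label sums of the conflict and copy pairs. A conflict sum is determined by the type of its relay. A copy sum is determined by the type of $f_t$ and one of at most three types of $f_{t-1}$. This gives the size bounds.

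Suppose a left–right pair has the same sum as a copy pair. One member is then a relay of some type $(c,t,g)$, at some position $z$. The other is at position $z-g$, and is a $(t-1)$st relay of color $c$, or a vertex variable if $t=1$. The only such variable is the predecessor of the first member. The pair is therefore a copy pair.

Similarly, a pair with a conflict sum consists of a last relay and the vertex variable at the same position, so it is a conflict pair. Since $2h-1\ge3$, no pair is of both kinds. Hence $\Sigma_1$ and $\Sigma_2$ are disjoint. ∎

### C. Proof of Proposition 4

**1) Zero costs.** Use the construction of Proposition 3. Let $D_f(y)$ be the derivative of $\mathbb P(Q\ge a)$ with respect to the success probability of variable link $f$, evaluated with all variable links at probability $p$. This is the probability that the outcome of $f$ decides the event.

Link $f$ is decisive whenever exactly two gates and no other variable links succeed. Thus $D_f(y)\ge1/(4e)$.

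The outcomes that depend on $y$ require both members of a copy or conflict pair to succeed. Conditionally on either outcome of $f$, their probability is $O(p+Fp^2)=O(p)$. Hence $D_f(y)=D_f(0)+O(p)$.

Remove all costs, and give the mode $y_f=1$ success probability $p-\eta_f$, where
$$\eta_f=\frac{\pi_0c_f}{D_f(0)}=O(\pi_0)=O(p^2).$$
The probability $\mathbb P(Q\ge a)$ is multilinear in the link probabilities, with mixed second derivatives in $[-1,1]$. By Taylor's theorem, the change in (3) is
$$-\sum_f\eta_fy_fD_f(y)+O(F^2\pi_0^2)=-\pi_0\sum_fc_fy_f+O(\pi_0),$$
where we used $Fp\le1$ and $\pi_0\le p^2$.

The revenue at $x=a$ is therefore $V_0+\theta H(y)+O(\theta)$, uniformly in $y$. Step 1 of Proposition 3 still applies, because no variable link succeeds with probability greater than $p$. The error $O(\theta)$ is negligible compared with the margin $\theta\rho|\mathcal G|/2$.

**2) One mode per link.** The standard reduction gives a graph on $\nu=3M$ vertices that has an independent set of size $M$ exactly when the formula is satisfiable.

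Give vertex $v\in\{1,\dots,\nu\}$ the label $\ell_v=2\nu v^2+v$. A sum of two distinct labels determines $u+v$ and $u^2+v^2$, and hence the pair. Put
$$W=6\nu^3,\qquad a=4W^2+W+1,\qquad q=\nu^{-9},\qquad p=\nu^{-13}.$$
For $1\le s\le W$, let $t_s=s+1$ if $s$ is the label sum of an edge, and $t_s=s$ otherwise. Create the following single-mode links.

| Link | Rate | Success probability |
|---|---|---|
| Vertex $v$ | $2W^2+\ell_v$ | $p$ |
| Gate $s$ | $W+1-t_s$ | $q$ |
| Helper | $a-1$ | $1/2$ |
| Backbone | $a$ | $1-1/a$ |

Only vertex links will have costs, so we may assume that the others are active. Let $S$ be the set of active vertex links, and let $Q$ be the successful rate without the backbone. The expected throughput at $x=a$ is $a-1+\mathbb P(Q\ge a)$, so $x=a$ is optimal.

If the helper succeeds, any further success gives $Q\ge a$. These outcomes contribute
$$g(|S|)=\tfrac12\big(1-(1-q)^W(1-p)^{|S|}\big).$$

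If the helper fails, $Q\ge a$ requires three vertex links, or two vertex links and at least one gate. Vertices $u,v$ and a single gate $s$ suffice exactly when $t_s\le\ell_u+\ell_v$. The number of such gates is
$$\ell_u+\ell_v-\mathbb I\{uv\text{ is an edge}\}.$$
Each outcome with two vertex links and one gate has conditional probability $p^2q\,(1+O(\nu p+Wq))$. The other successful outcomes have total probability $O(\nu^3p^3+\nu^2p^2W^2q^2)$. Consequently,
$$\mathbb P(Q\ge a)=g(|S|)+\tfrac12p^2q\Big((|S|-1)\sum_{v\in S}\ell_v-e(S)\Big)+O(p^2q/\nu),$$
where $e(S)$ counts the edges inside $S$.

Let $c=(g(M+1)-g(M-1))/2$. For $1\le j\le\nu$, the second difference of $g$ at $j$ is $-\Theta(p^2)$. Thus $g(j)-cj$ is maximized at $j=M$, with a margin of $\Omega(p^2)$.

Give vertex $v$ the cost $c+\frac12p^2q(M-1)\ell_v$. The revenue becomes
$$a-1+g(|S|)-c|S|+\tfrac12p^2q\Big((|S|-M)\sum_{v\in S}\ell_v-e(S)\Big)+O(p^2q/\nu).$$
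The last two terms are $O(p^2\nu^{-4})$, so every optimal selection has $|S|=M$. Among such selections, an independent set earns at least $\frac12p^2q-O(p^2q/\nu)$ more than any set containing an edge.

Take $V=a-1+g(M)-cM-p^2q/4$. The normalized margin is $\Omega(p^2q/a)=\Omega(\nu^{-41})$, which exceeds $M^{-42}$ for large $M$. ∎
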